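# Nearly Tight Worst-Case Response Time for Nonpreemptive Multiserver Jobs with Arbitrary Server Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiserver job holds several of a system's $k$ servers at once, and often cannot be preempted. Chen et al. showed that Most Servers First with Quickswap (MSFQ) is throughput-optimal when job sizes are exponential and every job needs either one server or all of them. They also approximated its mean response time.

We treat arbitrary server needs, with Poisson arrivals and job sizes whose mean remaining size is at most $r$ at every age. Our policy, *Priced Quickswap*, uses the mean job sizes but not the arrival rates. It is throughput-optimal, and with $m$ distinct server needs it gives every class a mean response time of at most $200\,mr(1+\ln k)/(1-\rho)$ at every load $\rho<1$.

The factor $m$ is nearly necessary. Let $n=\min\{m,1/(1-\rho)\}$. As $n\to\infty$, we construct workloads with unit exponential sizes on which every nonpreemptive policy that does not know individual job sizes has mean response time at least $n^{1-o(1)}/(1-\rho)$. A variant of our policy that uses the arrival rates matches this bound up to a factor $n^{o(1)}\ln^2k$.

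Finally, in the one-or-all case with exponential sizes, we prove that MSFQ with threshold $k-1$ minimizes load-weighted mean response time over the same class of policies, up to an additive term that does not depend on the load.

## 1 Introduction

A scheduler for multiserver jobs has to pack jobs well, and it has to move between packings so that every class is served. Without preemption, these goals conflict. Changing the packing means waiting for running jobs to finish while other servers sit idle. Frequent changes waste capacity, and rare changes make jobs wait. *This paper determines the worst-case cost of that conflict, for arbitrary server needs, up to a factor that is subpolynomial in the number of servers.*

### 1.1 Prior Approaches

**Quickswap.** Chen et al. [1] introduced MSFQ for the *one-or-all* case, in which the only needs are $1$ and $k$. Their main theorem is that MSFQ is throughput-optimal for exponential sizes. Their response time formula assumes that no phase of the policy is ever skipped, and comes with no error bound. Their Static Quickswap handles more classes, but its throughput-optimality requires every need to divide $k$. Their Adaptive Quickswap is evaluated by simulation.

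**Nonpreemptive versions of MaxWeight.** Refresh-time policies [2] and Randomized Timers [3] are throughput-optimal for arbitrary needs. Their guarantees concern stability.

**Markovian Service Rate policies** [4] move between precomputed schedules according to a Markov chain designed from the arrival rates. Their response time bounds are expressed through that chain.

For arbitrary needs, we know of no earlier nonpreemptive policy with a response time bound that is polynomial in $k$ and linear in $1/(1-\rho)$. We also know of no lower bound showing that polynomial growth in $k$ is unavoidable.

### 1.2 A New Approach: Priced Quickswap

Like Static Quickswap, our policy alternates working phases with draining phases. It groups these phases into rounds, and plans each round from the current backlog.

A natural plan is to clear the whole backlog. However, every random imbalance between the classes then has to be paid for at once with a poor packing. Priced Quickswap instead computes a price $p_i\in[0,2]$ for each class, and plans to serve a fraction $1/(1+p_i)$ of that class's backlog. The jobs left behind absorb the imbalances. Since the fraction is at least $1/3$, no class is neglected.

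### 1.3 Contributions

- In Section 5.1, we prove that Priced Quickswap is throughput-optimal for arbitrary needs and for sizes with mean remaining size at most $r$.
- In Section 5.2, we bound the mean response time of each class by $200\,mr(1+\ln k)/(1-\rho)$. If the arrival rates are known, rounding the needs gives $O(r\ln^2(2k)/(1-\rho)^2)$ for any number of classes.
- In Section 5.3, we prove a nearly matching lower bound for nonpreemptive policies that do not know job sizes. In particular, for $r=1$ and $1-\rho\le1/k$, the optimal mean response time on the worst workload is $k^{1\pm o(1)}/(1-\rho)$.
- In Section 5.4, we return to the setting of [1]. At every load, MSFQ with threshold $k-1$ is within $\ln k+3$ mean light-job sizes of the optimal weighted mean response time.

## 2 Related Work

### 2.1 Multiserver Job Scheduling

With preemption, ServerFilling and DivisorFilling perform nearly as well as a pooled server when needs are powers of two or divide $k$ [5]. Our assumption on remaining sizes is borrowed from that work. With preemption and known sizes, heavy-traffic optimal policies are known for such needs [6]. They are also known for generalized switches, under complete resource pooling and further conditions on sizes [7]. Yao, Kowalik and Grosof [8] prove throughput-optimality for continuously distributed requirements.

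Wang and Grosof [9] find the exact Pareto frontier of a nonpreemptive one-or-all model in which light jobs are always available. The concavity of the cost of clearing light jobs plays a role both there and in Section 5.4.

### 2.2 Systems with Switching Overhead

Batches and variable-length frames are established ways to preserve throughput when switching takes time [10, 11]. Hsieh, Hou and Liu [12] bound a fractional moment of the queue length by $O(1/(1-\rho))$ when one queue is served at a time.

Our prices are a variant of proportional fairness. Our Lyapunov function is a rank-one modification of the quadratic function of Bonald and Massoulié [13]. The identity in Section 5.4 is in the spirit of the pseudo-conservation laws for polling systems [14].

### 2.3 Packing and Additive Combinatorics

Our rounding of needs is the grouping technique from bin packing [15, 16]. Our hard workloads use Behrend's idea [17] of excluding unwanted sums through carry-free digits and strict convexity. A related use of squares appears in reductions for $k$-SUM [18]. We also need the surviving packings to be far from one another, and obtain this by giving each position in a packing its own quadratic form.

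## 3 Model

### 3.1 Multiserver Jobs

There are $k$ servers and $m\le k$ classes, with distinct needs $k_1,\dots,k_m\in\{1,\dots,k\}$. Class $i$ arrives as an independent Poisson process of rate $\lambda_i>0$, and $\lambda=\sum_i\lambda_i$. Its sizes are i.i.d. copies of a positive random variable $S_i$ with mean $d_i$. We assume that
$$\mathbb E[S_i-a\mid S_i>a]\le r\quad\text{whenever }a\ge0\text{ and }\mathbb P(S_i>a)>0.\tag{1}$$
Every phase-type or bounded distribution satisfies (1) for some $r$. For exponential sizes, one can take $r=\max_id_i$. Condition (1) is preserved under mixtures. It implies $d_i\le r$ and
$$\mathbb E[S_i^2]=2\int_0^\infty\mathbb E(S_i-a)^+\,da\le2rd_i.$$

A *schedule* is a vector $u\in\mathbb Z_+^m$ with $\sum_ik_iu_i\le k$. The jobs in service must always form a schedule.

Throughout, a *policy* is nonpreemptive and does not see future arrivals or the sizes of unfinished jobs. It may idle, randomize, use the whole history and know all parameters. The system starts empty.

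### 3.2 Stability Region

A class-$i$ job carries *work* $s_i=k_id_i/k$. Put $\rho_i=\lambda_is_i$ and $R=\sum_i\rho_i$. The time needed to serve a work vector $x\ge0$ as a fluid is
$$\|x\|=\min\Big\{\sum_ut_u:\ t\ge0,\ \ \frac{k_i}{k}\sum_ut_uu_i\ge x_i\text{ for all }i\Big\}.\tag{2}$$
By linear programming duality, $\|x\|=\max_{p\in\mathcal P}p\cdot x$, where
$$\mathcal P=\Big\{p\ge0:\ \sum_ip_ik_iu_i\le k\text{ for every schedule }u\Big\}.$$
The all-ones vector lies in $\mathcal P$. Every $p\in\mathcal P$ has $p_i\le2$, since $k_i\lfloor k/k_i\rfloor\ge k/2$.

The *load* is $\rho=\|(\rho_1,\dots,\rho_m)\|$, so $R\le\rho$. We write $\varepsilon=1-\rho$.

If $\rho\ge1$, no policy has finite mean response time. To see this, take a maximizing $p$ and weight the remaining size of each class-$i$ job by $p_ik_i/k$. The weighted total dominates the workload of an M/G/1 queue with load $\rho$, whose mean tends to infinity. By (1), the mean of the weighted total is at most $2r$ times the mean number of jobs.

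A policy is therefore *throughput-optimal* if its mean response time is finite whenever $\rho<1$.

### 3.3 General Notation

Let $n_i$ be the number of class-$i$ jobs present, let $x_i=s_in_i$, and let $W=\sum_ix_i$. For a process $Y$, write $\overline Y=\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb E[Y(z)]\,dz$. Following Little's law, define
$$\mathbb E[T_i]=\frac{\overline{n_i}}{\lambda_i},\qquad \mathbb E[T]=\frac{\overline{n_1+\dots+n_m}}{\lambda},\qquad \mathbb E[T^w]=\frac{\overline W}{R}.$$
The last quantity is the weighted mean response time of [1], which weights each class by its share of the offered work. Both $\mathbb E[T]$ and $\mathbb E[T^w]$ are at most $\max_i\mathbb E[T_i]$.

For a random variable $Y$, we write $\|Y\|_2=\mathbb E[Y^2]^{1/2}$. We write $\mathcal H_j=\sum_{i=1}^j1/i$.

## 4 Policies

### 4.1 Most Servers First with Quickswap

In the one-or-all case, jobs of need $1$ are *light* and jobs of need $k$ are *heavy*. MSFQ with threshold $k-1$ [1] repeats the following cycle, pausing when the system is empty.

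1. Serve heavy jobs until none remain.
2. Start as many light jobs as possible, and replace completed ones while at least $k$ light jobs are present.
3. Once fewer than $k$ are present, admit nothing until the running jobs have finished. We call this step a *drain*.

### 4.2 Priced Quickswap

Each round begins with all servers free. If the system is empty, the round is an idle period of length $\min_id_i$. Otherwise, let $x$ be the work vector. Only the jobs present at the start of the round are *eligible* during it.

**Planning.** Choose $p\in\mathcal P$ to maximize $\sum_ix_i\ln(1+p_i)$, and set
$$\sigma_i=\frac{x_i}{1+p_i}.$$
Take a basic optimal solution $(t_u)$ of (2) for the vector $\sigma$. At most $m$ schedules have $t_u>0$. Break all ties by a fixed rule. For each of these schedules in turn, run two phases.

- **Working phase.** For time $t_u$, reserve $u_i$ slots of $k_i$ servers for each class $i$. Whenever a slot is free, it takes the oldest waiting eligible job of its class, if there is one.
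- **Draining phase.** Admit nothing until the running jobs have finished.

The policy uses the needs and the means $d_i$. It does not use the arrival rates or $r$.

### 4.3 Rounded Priced Quickswap

This variant uses the arrival rates to reduce the number of classes. Let $J=\lceil\log_2k\rceil+1$ and $\eta=\varepsilon/(8J)$. Split the needs into the scales $(2^{l-1},2^l]$ for $0\le l<J$.

Within each scale, scan the classes in decreasing order of need. The first class is the *leader* of a group. Add the following classes to its group as long as the non-leaders have total $\rho_i$ at most $\eta$. The first class that does not fit leads the next group.

Treat each group as one class with its leader's need, ignore the original labels, and run Priced Quickswap.

## 5 Analysis

We first state the results.

**Theorem 1 (Throughput-optimality and response time).** *Consider arbitrary server needs, sizes satisfying (1), and any load $\rho<1$.*

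*(a) Under Priced Quickswap, every class satisfies*
$$\mathbb E[T_i]\le\frac{200\,mr\,(1+\ln k)}{1-\rho}.$$
*In particular, Priced Quickswap is throughput-optimal.*

*(b) Under Rounded Priced Quickswap, every class satisfies $\mathbb E[T_i]\le Cr\ln^2(2k)/(1-\rho)^2$, where $C$ is an absolute constant.*

**Theorem 2 (Lower bound).** *There are absolute constants $C$ and $n_0$ with the following property. Let $m\le k$ and $\varepsilon\in(0,1)$, and suppose that $n=\min\{m,1/\varepsilon\}\ge n_0$. Then there is a workload on $k$ servers, with at most $m$ classes, $\mathrm{Exp}(1)$ sizes and load $1-\varepsilon$, on which every policy has*
$$\mathbb E[T]\ge\frac n\varepsilon\,\exp\big(-C\sqrt{\ln n\,\ln\ln n}\,\big).$$

Let $T^*(k,m,\varepsilon)$ be the supremum of the optimal $\mathbb E[T]$ over workloads on $k$ servers with at most $m$ classes, $r=1$ and load $1-\varepsilon$. The two theorems give the following.

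**Corollary 3 (Worst-case response time).** *As $n=\min\{m,1/\varepsilon\}\to\infty$,*
$$\frac{n^{1-o(1)}}{\varepsilon}\le T^*(k,m,\varepsilon)\le O\Big(\frac{n\ln^2k}{\varepsilon}\Big).$$
*When $\varepsilon\le1/m$, Priced Quickswap attains the upper bound without knowing the arrival rates.*

For the one-or-all case we have a sharper result. As in [1], we index the two classes by their needs.

**Theorem 4 (Additive optimality of MSFQ).** *Consider the one-or-all case with $k\ge2$, exponential sizes of rates $\mu_1$ and $\mu_k$, and $\rho=\rho_1+\rho_k<1$. Let*
$$\Lambda=\frac{\rho_1}{k\mu_1}+\frac{\rho_k}{\mu_k}+\frac{(\mathcal H_k-1)\rho_1\rho_k}{\mu_1}.$$
*Every policy has $\mathbb E[T^w]\ge\Lambda/(\rho(1-\rho))$. MSFQ with threshold $k-1$ has*
$$\mathbb E[T^w]\le\frac{\Lambda}{\rho(1-\rho)}+\frac{\mathcal H_k+2}{\mu_1}.$$

Taking $\mu_1=\mu_k=1$ and $\rho_1=\rho_k\ge1/4$ shows that the factor $\ln k$ in Theorem 1(a) is necessary already for $m=2$.

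### 5.1 Throughput-optimality of Priced Quickswap

We observe the system at the start of each round. The vector $(n_1,\dots,n_m)$ at these times is a Markov chain, because the sizes of jobs that have not started remain i.i.d. Our Lyapunov function is built from
$$Q(x)=\min_{t\in\mathbb R}\Big[\sum_i\frac{(x_i-\rho_it)^2}{\rho_i}+t^2\Big].\tag{3}$$
The minimum is attained at $t=W/(1+R)\ge W/2$.

Let $\tau=\|\sigma\|$ be the planned working time of the round. Let $\ell_i=x_i-\sigma_i=p_i\sigma_i$ be the planned leftover work. Both are zero in an empty round. We first analyze the plan, and then the random deviations from it.

**Lemma 1.** *We have $\tau=\sum_i\ell_i\le2W/3$, and*
$$\sum_i\frac{\ell_i^2}{\rho_i}+\tau^2\le Q(x)-\frac\varepsilon2W^2.$$

*Proof.* The gradient of the planning objective at $p$ is $\sigma$. Since $\mathcal P$ is convex, $\sigma\cdot p'\le\sigma\cdot p$ for all $p'\in\mathcal P$. Hence $\tau=\sigma\cdot p=\sum_i\ell_i$. This is at most $2W/3$ because $p_i\le2$.

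Let $t=W/(1+R)$ and $e_i=\sigma_i-\rho_it$. Then $x_i-\rho_it=\ell_i+e_i$, so
$$Q(x)=\sum_i\frac{\ell_i^2}{\rho_i}+2\sum_i\frac{\ell_ie_i}{\rho_i}+\sum_i\frac{e_i^2}{\rho_i}+t^2.$$
For the cross term, $\ell_ie_i/\rho_i=p_i(t+e_i/\rho_i)e_i\ge tp_ie_i$. Summing and using $\sum_ip_i\rho_i\le\rho$ gives
$$\sum_i\frac{\ell_ie_i}{\rho_i}\ge t(\tau-\rho t).$$
Next, $\sum_ie_i=W-\tau-Rt=t-\tau$. By Cauchy–Schwarz and $R\le1$, we have $\sum_ie_i^2/\rho_i\ge(t-\tau)^2$. Therefore
$$Q(x)-\sum_i\frac{\ell_i^2}{\rho_i}\ge2t(\tau-\rho t)+(t-\tau)^2+t^2=\tau^2+2\varepsilon t^2.$$
The claim follows from $t\ge W/2$. ∎

Let $H$ be the length of the round, and let $L_i$ be the number of eligible class-$i$ jobs that it leaves unserved. Write $\mathbb E_x$ for expectation given the starting state. Define
$$\zeta=mr(1+\ln k),\qquad v_i=s_i\operatorname{Var}(S_i)/d_i^2.$$
Then $s_i+v_i=(k_i/k)\,\mathbb E[S_i^2]/d_i\le2r$.

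**Lemma 2.** *We have $\mathbb E_x[H]\le\tau+\zeta$ and $\mathbb E_x[H^2]\le\tau^2+2\zeta\,\mathbb E_x[H]$.*

*Proof.* Condition on the history at any time. Let $Y$ be the remaining size of a running job, and put $g(z)=\mathbb E(Y-z)^+$. By (1), $g(0)\le r$ and $g\le-rg'$ almost everywhere. Hence $g(z)\le re^{-z/r}$.

At most $k$ jobs are running, so the largest remaining size has mean at most $z+kre^{-z/r}$. At $z=r\ln k$, this equals $r(1+\ln k)$.

Write $H=\tau+Z$, where $Z$ is the time spent draining, or idling in an empty round. There are at most $m$ draining phases. So at every moment of the round, the part of $Z$ still to come has conditional mean at most $\zeta$. In particular, $\mathbb E_x[Z]\le\zeta$.

Also, $Z^2/2$ is the integral, over the time counted by $Z$, of the part still to come. Thus $\mathbb E_x[Z^2]\le2\zeta\,\mathbb E_x[Z]$. Expanding $(\tau+Z)^2$ finishes the proof. ∎

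**Lemma 3.** *We have*
$$L_i\le(n_i-1)^+,\qquad\mathbb E_x[L_i]\le\tfrac56n_i,\qquad\mathbb E_x[(s_iL_i)^2]\le\ell_i^2+v_ix_i.$$

*Proof.* Assume $n_i\ge1$, and put $y=\sigma_i/s_i\in[n_i/3,n_i]$. By (2), the class-$i$ slots are open for a total time of at least $yd_i$.

Let $\Sigma_j$ be the total size of the $j$ oldest eligible class-$i$ jobs. Let $\nu\ge1$ be the first $j$ with $\Sigma_j\ge yd_i$, or $n_i$ if there is none. If some eligible job is left unserved, then all class-$i$ slots were busy whenever they were open. In either case at least $\nu$ jobs are served, so $L_i\le n_i-\nu$. This proves the first claim.

For $0\le j<n_i$, Markov's inequality gives $\mathbb P(\nu>j)\ge1-j/y$. Summing the positive parts gives $\mathbb E[\nu]\ge y/2\ge n_i/6$. This proves the second claim.

Finally, let $\xi=\Sigma_\nu/d_i-\nu$. If $\nu<n_i$, then $\xi\ge y-\nu$. Hence $n_i-\nu\le|n_i-y+\xi|$ always holds. Wald's identities for the bounded stopping time $\nu$ give $\mathbb E[\xi]=0$ and $\mathbb E[\xi^2]\le n_i\operatorname{Var}(S_i)/d_i^2$. Since $s_i(n_i-y)=\ell_i$, the third claim follows. ∎

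**Lemma 4.** *If $\rho<1$, the chain is positive recurrent. In its stationary distribution, $\Theta=\zeta\,\mathbb E[H]/\varepsilon$ is finite, and*
$$\mathbb E[W^2]\le28\,\Theta,\qquad\mathbb E[H^2]\le15\,\Theta.$$

*Proof.* Use primes for the start of the next round. Then $n_i'=L_i+A_i$, where $A_i$ counts the arrivals during the round. These arrivals do not affect the round. Given $x$, $L$ and $H$, they are therefore independent Poisson variables with means $\lambda_iH$.

Choose $t=H$ in (3), and note that $s_iA_i$ has conditional mean $\rho_iH$ and conditional variance $s_i\rho_iH$. Lemmas 1–3 give
$$\begin{aligned}
\mathbb E_x[Q(x')]&\le\sum_i\frac{\mathbb E_x[(s_iL_i)^2]}{\rho_i}+\sum_is_i\,\mathbb E_x[H]+\mathbb E_x[H^2]\\
&\le Q(x)-\frac\varepsilon2W^2+\sum_i\frac{v_ix_i}{\rho_i}+\Big(2\zeta+\sum_is_i\Big)\mathbb E_x[H].
\end{aligned}$$
Lemma 3 also gives
$$\mathbb E_x[x_i']-x_i\le-x_i/6+\rho_i\,\mathbb E_x[H].\tag{4}$$
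Let $V(x)=Q(x)+6\sum_iv_ix_i/\rho_i\ge0$. Since $\sum_i(s_i+6v_i)\le12mr\le12\zeta$, we obtain
$$\mathbb E_x[V(x')]-V(x)\le-\frac\varepsilon2W^2+14\zeta\,\mathbb E_x[H].\tag{5}$$

The chain is irreducible: rounds without arrivals lead to the empty state, and an empty round can lead to any state. By Lemma 2, the right side of (5) is at most a constant minus $\varepsilon W^2/4$. Foster's criterion gives positive recurrence.

We now use the comparison theorem [19, Theorem 14.3.7]: if a nonnegative function has drift at most $-f+g$ with $f,g\ge0$, then $\mathbb E[f]\le\mathbb E[g]$ in stationarity. It shows first that $\mathbb E[W^2]$, and hence $\Theta$, is finite. Applied to (5), it gives $\mathbb E[W^2]\le28\Theta$. Finally, Lemmas 1 and 2 give
$$\mathbb E[H^2]\le\tfrac49\cdot28\,\Theta+2\Theta\le15\,\Theta.\qquad∎$$

### 5.2 Response Time Analysis

Lemma 4 controls the total work. To control each class, including classes with very small arrival rates, we use a factorial moment.

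*Proof of Theorem 1(a).* Work with the stationary chain. All second moments below are finite by Lemma 4. From (4),
$$\mathbb E[n_i]\le6\lambda_i\,\mathbb E[H].\tag{6}$$
The first two claims of Lemma 3 give $\mathbb E[L_i^2]\le\frac56\mathbb E[n_i(n_i-1)]$. By stationarity and the Poisson law of $A_i$,
$$\mathbb E[n_i(n_i-1)]=\mathbb E\big[L_i(L_i-1)+2\lambda_iL_iH+\lambda_i^2H^2\big]\le\|L_i+\lambda_iH\|_2^2.$$
Thus $\|L_i\|_2\le\sqrt{5/6}\,(\|L_i\|_2+\lambda_i\|H\|_2)$, which implies $\|L_i\|_2\le11\lambda_i\|H\|_2$.

Next,
$$\mathbb E[A_iW'\mid x,L,H]=\lambda_iH\Big(\sum_js_jL_j+RH+s_i\Big)\le\lambda_iH(W+H+r).$$
Using stationarity, Cauchy–Schwarz and Lemma 4,
$$\begin{aligned}
\mathbb E[n_iW]&=\mathbb E[L_iW']+\mathbb E[A_iW']\\
&\le\lambda_i\big(12\|H\|_2\|W\|_2+\mathbb E[H^2]+r\,\mathbb E[H]\big)\le262\,\lambda_i\Theta.
\end{aligned}\tag{7}$$

During a round, the number of class-$i$ jobs is at most its initial value plus the arrivals so far. By Lemmas 1, 2 and 4, together with (6) and (7), its expected integral over the round is at most
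$$\mathbb E\big[n_i(\tfrac23W+\zeta)\big]+\tfrac12\lambda_i\mathbb E[H^2]\le\big(\tfrac23\cdot262+6+\tfrac{15}2\big)\lambda_i\Theta\le200\,\lambda_i\Theta.$$
The system regenerates at empty rounds. By the renewal-reward theorem, $\overline{n_i}$ is this expected integral divided by $\mathbb E[H]$. Hence $\mathbb E[T_i]\le200\zeta/\varepsilon$. ∎

*Proof of Theorem 1(b).* We bound the number of groups and the load after rounding.

Consider a group that is not last in its scale. Its non-leaders, together with the next leader, have total $\rho_i$ greater than $\eta$. These sets of classes are disjoint and $R\le1$. So there are at most $1/\eta+J\le9J/\varepsilon$ groups.

Let $\rho'$ be the load after rounding, and let $p'$ be a maximizing price vector for the rounded system. Write $k_g$ for the need of the leader of group $g$. For each need $z\le k$, define
$$a(z)=\max\{p'_gk_g/k:\ k_g\le z\},$$
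with $a(z)=0$ if the set is empty. The function $a$ is nondecreasing, and $a(z)\le2z/k$.

The values of $a$ sum to at most $1$ over the jobs of any original schedule. Indeed, replace each job by a leader attaining the maximum, or delete it if there is none. The result is a schedule of the rounded system. By duality, $\sum_i\lambda_id_i\,a(k_i)\le\rho$. If $g(i)$ is the group of class $i$, then
$$\rho'\le\sum_i\lambda_id_i\,a(k_{g(i)})\le\rho+\sum_i\lambda_id_i\big(a(k_{g(i)})-a(k_i)\big).$$

In scale $l$, the non-leaders of a group have total $\lambda_id_i$ at most $\eta k/2^{l-1}$. The groups occupy disjoint intervals of needs, so the increases of $a$ across them sum to at most $2\cdot2^l/k$. Each scale therefore contributes at most $4\eta$, and $\rho'\le\rho+\varepsilon/2$.

The merged classes satisfy (1). By part (a), each group has mean response time at most $3600\,Jr(1+\ln k)/\varepsilon^2$. The original labels of waiting jobs are independent of everything the policy has observed. So each original class has the same mean waiting time as its group. Adding $d_i\le r$ proves the claim. ∎

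### 5.3 A Lower Bound for All Policies

Call a schedule *perfect* if it occupies every server. At high load, a stable policy must nearly always use a perfect schedule. We construct needs for which each class belongs to exactly one perfect schedule, and any two perfect schedules are far apart. A policy must then visit many perfect schedules and waste capacity at each move.

To measure distance, list the needs of a schedule's jobs in decreasing order and pad the list with zeros. Let $\operatorname{dist}$ be the $\ell_1$ distance between these lists.

**Lemma 5.** *Let $q,B\ge2$ be integers and let $P=6qB$. Let $K$ be an integer with*
$$K\ge4P^{q+2}(q+2)^{q+3}.\tag{8}$$
*There are distinct needs $k_{c,t}$, indexed by a color $c\in\{0,\dots,q\}$ and a type $t\in\{0,\dots,B-1\}^q$, with the following properties on $K$ servers.*

1. *Every schedule has at most $q+1$ jobs. A schedule with at most $q$ jobs leaves at least $K/(2(q+1))$ servers idle.*
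2. *The perfect schedules are exactly the $B^q$ schedules $U_t=\{k_{0,t},\dots,k_{q,t}\}$.*
3. *If $t\ne t'$, then $\operatorname{dist}(U_t,U_{t'})\ge\Delta:=P^{q+1}/2$.*

*Proof.* For $1\le c\le q$, let $\Pi_c$ be the matrix that swaps coordinates $c$ and $q$, so that $\Pi_q$ is the identity. Put $A_c=2\,\mathrm{Id}+\Pi_c$. This matrix is symmetric and positive definite. Define
$$y_c(t)=t^\top A_ct+\sum_{j=1}^q(A_ct)_j\,P^{j+1}.$$
Here $0\le(A_ct)_j<3B$ and $0\le t^\top A_ct<3qB^2$.

In any sum $\sum_{c=1}^qy_c(t^c)$, the quadratic terms total less than $P^2/2$, and the coefficient of each $P^{j+1}$ is less than $P/2$. There are thus no carries. Such a sum is less than $P^{q+2}$, and it determines both $\sum_c(t^c)^\top A_ct^c$ and the vector $\sum_cA_ct^c$.

Let $\Gamma=2P^{q+2}$, and write $K=(q+1)b+e$ with $0\le e\le q$. Set
$$k_{c,t}=b+\Gamma(q+2)^c+y_c(t)\quad(1\le c\le q),\qquad k_{0,t}=K-\sum_{c=1}^qk_{c,t}.$$
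Every need of color $c$ is smaller than every need of color $c+1$.

*Property 1.* Each need is within $\Gamma(q+2)^{q+1}$ of $K/(q+1)$. By (8), this error is at most $K/(2(q+1)^2)$. So all needs are positive, $q+2$ jobs do not fit, and $q$ jobs leave at least $K/(2(q+1))$ servers idle.

*Property 2.* Each $U_t$ is perfect by construction. Conversely, a perfect schedule has exactly $q+1$ jobs. Suppose that $N_c$ of them have color $c$. Subtracting $K$ from their total need gives
$$0=\Gamma\sum_{c=1}^q(N_c-N_0)(q+2)^c+(N_0-1)e+Y,$$
where $Y$ collects the $y$-terms. Each job contributes at most $\Gamma/2$ to $|Y|$, and $|(N_0-1)e|\le q^2\le\Gamma/2$.

The first term is a multiple of $(q+2)\Gamma$. The other two together are smaller than this in absolute value, so the first term vanishes. Since $|N_c-N_0|\le q+1$, reducing modulo successive powers of $q+2$ gives $N_c=N_0$ for all $c$. Hence there is exactly one job of each color.

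Let $t^c$ be the type of the job of color $c$. Perfection now says that $\sum_{c\ge1}y_c(t^c)=\sum_{c\ge1}y_c(t^0)$. Because there are no carries,
$$\sum_{c\ge1}A_c(t^c-t^0)=0,\qquad\sum_{c\ge1}\big[(t^c)^\top A_ct^c-(t^0)^\top A_ct^0\big]=0.$$
Multiply the first equation by $2(t^0)^\top$ and subtract it from the second:
$$\sum_{c\ge1}(t^c-t^0)^\top A_c(t^c-t^0)=0.$$
Positive definiteness forces $t^c=t^0$ for all $c$.

This also shows that the needs are distinct. If $k_{c,t}=k_{c,t'}$ with $t\ne t'$, exchanging them in $U_t$ would give a perfect schedule of mixed types.

*Property 3.* The coefficient of $P^{q+1}$ in $y_c(t)$ is $2t_q+t_c$. The remaining terms have a sum in $[0,P^{q+1}/2)$. The numbers $2t_q+t_c$ for $1\le c\le q$ determine $t$. So if $t\ne t'$, some color $c$ has $|k_{c,t}-k_{c,t'}|\ge P^{q+1}/2$. Sorting by need is the same as sorting by color, which proves the claim. ∎

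**Lemma 6.** *In the setting of Lemma 5, put $M=B^q$. Give every class $\mathrm{Exp}(1)$ sizes and arrival rate $(1-\varepsilon)/M$. Then the load is $1-\varepsilon$. If $\varepsilon K\le1/8$, $M\ge64$ and $\Delta\ge256(q+1)$, every policy has*
$$\mathbb E[T]\ge\frac{M\Delta}{2048\,(q+1)^2K\,\varepsilon}.$$

*Proof.* Running each $U_t$ for time $(1-\varepsilon)/M$ shows that $\rho\le1-\varepsilon$, and $\rho\ge R=1-\varepsilon$. The total arrival rate is $\lambda=(q+1)(1-\varepsilon)\ge(q+1)/2$.

We may assume that $\mathbb E[T]$ is finite. Then there are horizons $h\to\infty$ at which the expected number of jobs stays bounded. We work along these horizons, and $O(1)$ means bounded in $h$.

*Step 1: few completions occur in imperfect schedules.* Let $I(z)$ be the number of idle servers at time $z$. The total need of the jobs present has drift $I-\varepsilon K$. Hence $\mathbb E\int_0^hI(z)\,dz=\varepsilon Kh+O(1)$.

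Let $u^1,u^2,\dots$ be the schedules just before the successive completions in $[0,h]$. Let $I^j$ be the number of idle servers in $u^j$. Completions have intensity at most $q+1$, so
$$\mathbb E\sum_jI^j\le(q+1)\varepsilon Kh+O(1).\tag{9}$$
An imperfect schedule has $I^j\ge1$. The expected number of completions from imperfect schedules is therefore at most $\lambda h/4+O(1)$.

*Step 2: the perfect schedule rarely changes.* We claim that
$$\operatorname{dist}(u^j,u^{j+1})\le4(q+1)(I^j+I^{j+1}).\tag{10}$$
Suppose first that both schedules have $q+1$ jobs. Since there is no preemption, they share $q$ jobs, and their distance is $|I^j-I^{j+1}|$. Otherwise, one of them leaves at least $K/(2(q+1))$ servers idle, while their distance is at most $2K$. This proves (10).

Delete the imperfect schedules from $u^1,u^2,\dots$. Let $D$ count the consecutive pairs in the remaining sequence that differ. Property 3, the triangle inequality and (10) give $\Delta D\le8(q+1)\sum_jI^j$. By (9),
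$$\mathbb E[D]\le\beta h+O(1),\qquad\text{where }\beta=\frac{8(q+1)^2\varepsilon K}{\Delta}.$$

*Step 3: most jobs wait a long time.* Divide time into windows of length $w=M/(128\beta)$, and let $F=\lfloor h/w\rfloor-1$. For $1\le j\le F$, let $G_j$ be the set of types $t$ such that a completion occurs from $U_t$ in window $j$ or $j+1$. Each change of perfect schedule is counted for at most two values of $j$, so $\sum_j|G_j|\le F+2D$. Hence
$$\mathbb E\sum_j|G_j|\le F(1+2\beta w)+O(1)\le FM/32+O(1).$$

Let $N_{j,t}$ be the number of type-$t$ arrivals in window $j$. It is Poisson with mean $\alpha=\lambda/(128\beta)$. Our assumptions give $\alpha\ge1$, so $\mathbb E[N_{j,t}^2]\le2\alpha^2$. The sets $G_j$ may depend on the arrivals, but Cauchy–Schwarz still gives
$$\mathbb E\sum_j\sum_{t\in G_j}N_{j,t}\le\Big(\mathbb E\sum_j|G_j|\Big)^{1/2}\big(2FM\alpha^2\big)^{1/2}\le\frac{\lambda h}4+O(1).$$

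Suppose a job arrives in window $j\le F$ and stays for at most $w$. Then either it completes from an imperfect schedule, or its type lies in $G_j$. By Step 1 and the last display, at least $\lambda h/2-O(1)$ of the jobs arriving in these windows stay longer than $w$, in expectation. Each of them is present for at least $w$ time within $[0,h]$. Therefore $\mathbb E[T]\ge w/2$, which is the stated bound. ∎

*Proof of Theorem 2.* Put $g=\lceil8k/n\rceil$ and $K=\lfloor k/g\rfloor$. Since $n\le k$, we have $n/9-1\le K\le n/8$. In particular, $\varepsilon K\le1/8$.

Multiplying all needs by $g$ turns a workload on $K$ servers into one on $k$ servers with exactly the same schedules. It has at most $K\le m$ classes. So it suffices to work with $K$ servers.

Let $q=\lceil\sqrt{\ln K/\ln\ln K}\,\rceil$, and let $B$ be the largest integer satisfying (8). Then $B\to\infty$ as $K\to\infty$, so the conditions of Lemma 6 hold when $n_0$ is large. By (8) and the maximality of $B$,
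$$B\le K^{1/q},\qquad B^{q+2}\ge Kq^{-O(q)}.$$
Since $M\Delta\ge B^{2q+1}$, Lemma 6 gives
$$\varepsilon\,\mathbb E[T]\ge\frac{B^{2q+4}B^{-3}}{2048(q+1)^2K}\ge K\,q^{-O(q)}K^{-3/q}=K\exp\big(-O(\sqrt{\ln K\,\ln\ln K}\,)\big).$$
As $K$ is within a constant factor of $n$, the theorem follows. ∎

### 5.4 Additive Optimality of MSFQ

Both halves of Theorem 4 come from one drift identity.

*Proof of Theorem 4.* Here $s_1=1/(k\mu_1)$ and $s_k=1/\mu_k$. Let $j$ be the number of light jobs in service, and let $I$ now denote the *fraction* of servers that are idle. Define
$$\phi(j)=\sum_{i=1}^j\frac{1-i/k}{i\mu_1}=\frac{\mathcal H_j-j/k}{\mu_1},\qquad\kappa=\phi(k)=\phi(k-1).$$
Thus $\phi(j)$ is the expected integral of $I$ while $j$ light jobs drain. It is nondecreasing and concave with $\phi(0)=0$, so $\phi(j)\ge\kappa j/k$.

Consider the nonnegative function
$$f=\tfrac12\big(W^2+s_1x_1+s_kx_k\big)+x_k\,\phi(j)+\kappa\rho_k\,x_1.$$
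Arrivals and completions give its three terms the respective drifts
$$W(I-\varepsilon)+\rho_1s_1+\rho_ks_k,\qquad\rho_k\phi(j)-x_kI\,\mathbf 1\{j\ge1\},\qquad\kappa\rho_k(\rho_1-j/k).$$
Their sum is
$$-\varepsilon W+\Lambda+E,\qquad E=x_1I+x_k\mathbf 1\{I=1\}+\rho_k\big(\phi(j)-\kappa j/k\big)\ge0.\tag{11}$$
The only other changes to $f$ occur when jobs are started, and starting a job never decreases $f$.

*The lower bound.* Take any policy with $\overline W<\infty$. We truncate $f$ so that no higher moments are needed. In this part, the constants $c,C>0$ may depend on the system but not on the truncation level $a$.

For large $a$, let $g(z)=z$ for $z\le a^2$, and $g(z)=2a\sqrt z-a^2$ otherwise. Then $0<g'\le1$ and $|g''(z)|\le\mathbf 1\{z>a^2\}/(2z)$ almost everywhere.

We have $W^2/2\le f\le C(1+W)^2$, and one event changes $f$ by at most $C(1+W)$. So the Taylor remainder of $g(f)$ at an event is bounded by a constant. Unless $W\ge ca$, this remainder is zero and $g'(f)=1$. By (11), the drift of $g(f)$ is at least
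$$-\varepsilon W+\Lambda-CW/a.$$
Starts do not decrease $g(f)$. Moreover, $g(f)\le Ca(1+W)$, so its mean stays bounded along some sequence of times tending to infinity. Averaging the drift up to these times gives $(\varepsilon+C/a)\overline W\ge\Lambda$. Let $a\to\infty$ and divide by $\rho\varepsilon$.

*The upper bound.* MSFQ starts a light job only when $x_k=0$ or when $j$ moves from $k-1$ to $k$. So its starts leave $f$ unchanged. It also has $I>0$ only during a drain or when the system is empty, so $x_k\mathbf 1\{I=1\}=0$. We bound the remaining parts of $E$.

First, for $j\ge1$,
$$\phi(j)-\frac{\kappa j}k=\frac{\mathcal H_j-\mathcal H_k\,j/k}{\mu_1}\le\frac{\mathcal H_k}{\mu_1}I,$$
and the left side is zero for $j=0$.

Second, write $x_1=j/(k\mu_1)+X$, where $X$ is the work of the waiting light jobs. A drain that begins with $j_0$ running jobs begins with $X=0$. It has $\mathbb E\int I=\phi(j_0)$, and its mean length is at most $\mathcal H_k/\mu_1$. Light work arrives at rate $\rho_1$ and waits for the rest of the drain. Over the drain, therefore,
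$$\mathbb E\int XI=\rho_1\,\mathbb E\int\phi(j)\le\rho_1\frac{\mathcal H_k}{\mu_1}\,\phi(j_0)=\rho_1\frac{\mathcal H_k}{\mu_1}\,\mathbb E\int I.$$
Summing over drains and combining these estimates,
$$\overline E\le\frac{\rho\,\mathcal H_k}{\mu_1}\,\overline I+\frac1{\mu_1}\,\overline{(j/k)I}.\tag{12}$$

In particular, $\overline E$ is finite. By (11), $\mathbb E[f(t)]=O(t)$, and hence $\mathbb E[W(t)]=o(t)$. Conservation of work then gives $\overline I=\varepsilon$ and $\overline{j/k}=\rho_1$. Thus
$$\overline{(j/k)I}\le\min\{\varepsilon,\rho\}\le2\rho\varepsilon.$$
Since $f\ge0$, (11) and (12) yield
$$\varepsilon\overline W\le\Lambda+\overline E\le\Lambda+\rho\varepsilon\,\frac{\mathcal H_k+2}{\mu_1}.$$
Dividing by $\rho\varepsilon$ completes the proof. ∎

## 6 Conclusion

Priced Quickswap extends the throughput guarantee of MSFQ to arbitrary server needs and to sizes with bounded mean remaining size. It also bounds the mean response time of every class at every load.

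The response times of the one-or-all case cannot be extended to arbitrary needs. With unit exponential sizes and $1-\rho\le1/k$, the worst one-or-all workload has optimal weighted mean response time of order $\ln k/(1-\rho)$. The worst general workload has optimal mean response time $k^{1\pm o(1)}/(1-\rho)$.

For arbitrary needs, our optimality claim concerns the worst workload, and particular workloads may admit much better policies. We have not optimized the constants or evaluated the new policies in simulation. Two questions remain open: whether the subpolynomial gap in Corollary 3 can be closed, and how much knowledge of individual job sizes would help.
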